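# The Exact Parameter Range of the Self-Adaptive Popov Algorithm for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai, Trinh and Vuong proposed a self-adaptive Popov algorithm whose stepsize is at most $\mu/2$ times an inverse local Lipschitz quotient, with $\mu<1$. We show that the exact range is $0<\mu\le1$ for solvable variational inequalities in Hilbert spaces with a pseudo-monotone, Lipschitz continuous and sequentially weakly continuous operator. The iterates converge weakly at $\mu=1$, and for every $\mu>1$ they tend to infinity on some problem posed on the nonnegative cone of $\ell^2$. For fixed stepsizes and the larger class of $L$-Lipschitz operators with a Minty point, we show that $\frac1{2L}$ is the exact bound for the residual to vanish, already for linear operators in $\mathbb R^3$. At this stepsize the worst-case order of the best residual changes from $n^{-1/2}$ to $n^{-1/4}$. A strong Minty condition with a small modulus $\gamma$ enlarges the bound by a relative amount of exact order $\sqrt{\gamma/L}$.

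**Mathematics Subject Classification (2010).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality; Popov's algorithm; adaptive stepsize; pseudo-monotonicity; lower bound.

## 1 Introduction

Given a nonempty closed convex set $K$ in a real Hilbert space $H$ and an operator $F:K\to H$, the problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K. \tag{1}$$

Its solution set is written $\mathrm{Sol}(K,F)$.

Popov's algorithm [13] uses one value of $F$ per iteration. For an $L$-Lipschitz operator its stepsize was first restricted to $\lambda<\frac1{3L}$, and later to $\lambda<\frac{\sqrt2-1}{L}$ [7]. For monotone operators the range $\lambda<\frac1{2L}$ appears in [8, 4]. Hai, Trinh and Vuong [6] proved weak convergence in this range for pseudo-monotone operators, also for the half-space modification of [10]. In [6, Remark 3.6] they extended their results to an adaptive rule of the type used in [17],

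$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\mu\|v^k-v^{k-1}\|}{2\|F(v^k)-F(v^{k-1})\|}\right\}, \tag{2}$$

with $0<\mu<1$. They asked whether the constant $\frac12$ is tight.

The rotation of the plane gives the obstruction $\frac1{\sqrt3L}$ (see [15]), which leaves a gap. Shehu [14] proved that $\frac1{2L}$ is tight for the related forward-reflected-backward method [11], with failure at the endpoint. His example uses the resolvent of a skew operator, so it does not concern projections. We also recall a preprint [12], which we could not consult, announcing that the fixed bound $\frac1{2L}$ is tight under constraints and can be raised to $\frac1{\sqrt3L}$ without them. Nothing below depends on it. Under the hypotheses of [6], our results exclude a counterexample at $\lambda=\frac1{2L}$, and a monotone one slightly above it.

Our first aim is to answer the question for rule (2), within the class of operators studied in [6]. The algorithm still converges at $\mu=1$ (Theorem 3.1), and it can diverge for every $\mu>1$ (Theorem 3.2). The failure is caused by the passage from monotone to pseudo-monotone operators: monotone problems tolerate some $\mu>1$ (Proposition 3.2).

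Our second aim concerns fixed stepsizes. The Lyapunov estimate in [6, Proposition 3.1] uses pseudo-monotonicity only through the Minty inequality (3) below. Popov's algorithm has been studied under that inequality for $\lambda<\frac1{3L}$ [1], and best-iterate residual bounds of order $n^{-1/2}$ are known for small stepsizes (see e.g. [16]). Put $\mu=2\lambda L$ and let $R$ measure the initial error. We show that for $\frac12\le\mu\le1$ the worst case of the best squared residual after $n$ steps has exact order

$$R^2\min\left\{\frac1{(1-\mu)n},\ \frac1{\sqrt n}\right\},$$

and that divergence is possible for $\mu>1$ (Theorems 3.1 and 3.3). Under the global form of the condition in [6, Remark 4.3], we locate the threshold for linear convergence at $\mu=1+\Theta(\sqrt{\gamma/L})$ as $\gamma/L\to0$.

The fixed-stepsize examples are not pseudo-monotone. We do not determine the largest fixed stepsize for pseudo-monotone operators.

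Section 2 collects definitions. Section 3 contains the endpoint analysis and the counterexamples, Section 4 treats linear convergence, and Section 5 lists remaining questions.

## 2 Preliminaries

The operator $F$ is *pseudo-monotone* if $\langle F(v),u-v\rangle\ge0$ implies $\langle F(u),u-v\rangle\ge0$. It is *sequentially weakly continuous* if $u^k\rightharpoonup u$ implies $F(u^k)\rightharpoonup F(u)$. The product of a monotone operator and a positive function is pseudo-monotone.

We call $u^*\in K$ a *Minty point* if

$$\langle F(v),v-u^*\rangle\ge0\quad\forall v\in K. \tag{3}$$

For continuous $F$ every Minty point solves (1), and for pseudo-monotone $F$ every solution is a Minty point (see [9]).

The projection $P_K$ is nonexpansive. Moreover, $p=P_K(u)$ if and only if $p\in K$ and $\langle u-p,p-y\rangle\ge0$ for all $y\in K$. We write $t_+=\max\{t,0\}$.

**Lemma 2.1** (Opial; see [3]). *Let $\Omega\subset H$ be nonempty. If $\|v^k-u\|$ converges for each $u\in\Omega$ and all weak sequential cluster points of $\{v^k\}$ lie in $\Omega$, then $\{v^k\}$ converges weakly to a point of $\Omega$.*

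## 3 Convergence Analysis

Throughout, $F$ is $L$-Lipschitz continuous on $K$.

**Popov's Algorithm**

**Data:** $u^0,v^0\in K$, $\lambda_0>0$ and $\mu>0$.

**Step 0:** Put $k=0$ and $\lambda_1=\lambda_0$.

**Step 1:** Compute $u^{k+1}=P_{K_k}(u^k-\lambda_kF(v^k))$.

**Step 2:** If $k\ge1$, define $\lambda_{k+1}$ by (2), with $\lambda_{k+1}=\lambda_k$ when the denominator vanishes. Compute $v^{k+1}=P_K(u^{k+1}-\lambda_{k+1}F(v^k))$, increase $k$, and return to Step 1.

In the original algorithm $K_k=K$. In the modified algorithm $K_0=K$, and for $k\ge1$

$$K_k=\{t:\langle u^k-\lambda_kF(v^{k-1})-v^k,t-v^k\rangle\le0\}\supset K.$$

**Every result below holds for both algorithms.**

**Remark 3.1.** The stepsizes decrease to some $\lambda_\infty\ge\min\{\lambda_0,\frac\mu{2L}\}$. We put $\Lambda=\lambda_0/\lambda_\infty$. A fixed stepsize $\lambda$ is the special case $\lambda_0=\lambda$, $\mu=2\lambda L$, in which $\Lambda=1$. The stepsizes are constant in all our examples, so these also apply if the projection in Step 2 uses $\lambda_k$.

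Fix a Minty point and translate it to $u^*=0$. We use the notation

$$x_k=v^k-u^k,\quad q_k=u^{k+1}-v^k,\quad d_k=v^k-v^{k-1},\quad w_k=\tfrac12(q_{k-1}-x_k),$$

$$e_k=\lambda_k(F(v^k)-F(v^{k-1})),\quad r_k=-q_k-e_k,\quad m_k=\lambda_k\langle F(v^k),v^k\rangle\ge0,\quad \tau_k=\frac{\lambda_k}{\lambda_{k+1}}.$$

Then, for $k\ge1$,

$$x_k=\tfrac12d_k-w_k,\qquad -e_k=\tfrac12d_{k+1}+w_{k+1}+r_k,\qquad \|e_k\|\le\tfrac12\tau_k\mu\|d_k\|. \tag{4}$$

The vectors $a_{k+1}=u^k-\lambda_kF(v^k)-u^{k+1}$ and $b_k=u^k-\lambda_kF(v^{k-1})-v^k$ satisfy $a_{k+1}-b_k=r_k$. For $y\in K$,

$$\langle a_{k+1},u^{k+1}-y\rangle\ge0,\qquad\langle b_k,v^k-y\rangle\ge0,\qquad\langle b_k,q_k\rangle\le0. \tag{5}$$

Define $E_0=\|u^0\|^2$ and, for $k\ge1$,

$$E_k=\|u^k\|^2+\|q_{k-1}\|^2,\qquad M_k=\max_{0\le j\le k}E_j,\qquad \Psi_k=\langle u^k-\tfrac34v^{k-1},v^{k-1}\rangle+m_{k-1}.$$

Substituting $v^{k-1}=u^k-q_{k-1}$ shows that $|\Psi_k-m_{k-1}|\le E_k$. We measure the initial error by $R=\sqrt{M_1}$ and the residual by

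$$\mathrm{Res}_k=\|v^k-P_K(v^k-\lambda_kF(v^k))\|.$$

Inequality (7) below is a variant of [6, Proposition 3.1]. The new ingredient is (8), which controls $d_k$ when the last term of (7) gives no decrease.

**Proposition 3.1.** *For every $\mu>0$ and $k\ge1$,*

$$\|d_k\|^2\le6M_k, \tag{6}$$

$$E_{k+1}\le E_k-2\|r_k\|^2-2\|w_k\|^2-2m_k+\tfrac12(\tau_k^2\mu^2-1)\|d_k\|^2, \tag{7}$$

$$\Psi_{k+1}+\tfrac14\|d_k\|^2\le\Psi_k+\langle w_k,v^k-2v^{k-1}\rangle-\langle r_k,v^k\rangle. \tag{8}$$

**Proof.** We have

$$b_k-a_k/\tau_{k-1}=-x_k+(u^k-u^{k-1})/\tau_{k-1}.$$

If $u^k\in K$, then by (5) the left side has nonnegative inner product with $x_k$, so $\|x_k\|\le\|u^k-u^{k-1}\|$. Otherwise we are in the modified algorithm and $a_k$ is a nonnegative multiple of $b_{k-1}$. The left side then has nonnegative inner product with $d_k=q_{k-1}+x_k$. In both cases $\|d_k\|\le\|q_{k-1}\|+\|u^k-u^{k-1}\|$, and (6) follows.

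Next, use (5) with $y=0$ and the identity $\lambda_kF(v^k)=e_k-x_k-b_k$:

$$\begin{aligned}\|u^{k+1}\|^2-\|u^k\|^2&\le-\|x_k+q_k\|^2-2m_k-2\lambda_k\langle F(v^k),q_k\rangle\\&=-\|x_k\|^2-\|q_k\|^2-2m_k-2\langle e_k,q_k\rangle+2\langle b_k,q_k\rangle.\end{aligned}$$

By (5), $\langle b_k,q_k\rangle\le0\le\langle r_k,q_k\rangle$. Replacing $b_k$ by $r_k=-q_k-e_k$ gives

$$E_{k+1}-E_k\le-\|x_k\|^2-\|q_{k-1}\|^2-2m_k-2\|r_k\|^2+2\|e_k\|^2.$$

Since $\|x_k\|^2+\|q_{k-1}\|^2=\frac12\|d_k\|^2+2\|w_k\|^2$, (7) follows from (4).

Finally, (5) with $y=v^{k-1}$ yields

$$0\ge\langle x_k+\lambda_kF(v^{k-1}),d_k\rangle\ge\langle x_k,d_k\rangle+m_k-m_{k-1}-\langle e_k,v^k\rangle.$$

Insert (4) and $2\langle d_{k+1},v^k\rangle=\|v^{k+1}\|^2-\|v^k\|^2-\|d_{k+1}\|^2$. The result is (8), because $u^k=\frac12(v^k+v^{k-1})+w_k$ gives

$$\Psi_k=\tfrac14(\|v^k\|^2-\|d_k\|^2)+\langle w_k,v^{k-1}\rangle+m_{k-1}.\qquad\blacksquare$$

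**Theorem 3.1.** *Suppose that a Minty point exists and $0<\mu\le1$.*

*(a) We have $\mathrm{Res}_k\to0$. With a constant $C$ depending only on $\Lambda$, and with $1/0=\infty$,*

$$\min_{1\le k\le n}\mathrm{Res}_k^2\le CR^2\min\left\{\frac1{(1-\mu)n},\frac1{\sqrt n}\right\}. \tag{9}$$

*(b) If $F$ is also pseudo-monotone and sequentially weakly continuous on $K$, then $\{u^k\}$ and $\{v^k\}$ converge weakly to the same solution.*

**Proof.** (a) The constant $C$ may change from line to line. By (6) and (7),

$$M_{k+1}\le(1+3(\tau_k^2-1))M_k\le\tau_k^6M_k.$$

Hence $E_k\le\Lambda^6R^2$ and $\|v^k\|\le CR$. Since $\sum(\tau_k^2-1)\le\Lambda^2-1$, (7) shows that $\{E_k\}$ converges and

$$\sum_{k\ge1}\left(\|r_k\|^2+\|w_k\|^2+m_k+(1-\mu)\|d_k\|^2\right)\le CR^2. \tag{10}$$

In particular $|\Psi_k|\le CR^2$ for $k\ge2$. Summing (8) gives, for $2\le j\le n$,

$$\sum_{k=j}^n\|d_k\|^2\le CR^2+CR\sum_{k=j}^n(\|w_k\|+\|r_k\|). \tag{11}$$

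By (6), (10) and the Cauchy–Schwarz inequality, $\sum_{k=1}^n\|d_k\|^2\le CR^2\sqrt n$. As $v^k=P_K(u^k-\lambda_kF(v^{k-1}))$,

$$\mathrm{Res}_k\le\|x_k-e_k\|\le C(\|d_k\|+\|w_k\|).$$

Together with (10), this proves (9).

From (4) and (10), $\|d_{k+1}\|\le\|d_k\|+o(1)$. Fix an integer $p\ge1$ and take $j=n-p+1$ in (11). Letting $n\to\infty$ gives $p\limsup\|d_n\|^2\le CR^2$. Since $p$ is arbitrary, $d_k\to0$. Thus $x_k$, $q_k$, $e_k$ and $\mathrm{Res}_k$ tend to zero.

(b) Every solution is a Minty point, so $\|v^k-u^*\|$ converges for every solution $u^*$. Since $-b_k=\lambda_kF(v^k)+x_k-e_k$, (5) gives

$$\liminf_{k\to\infty}\langle F(v^k),y-v^k\rangle\ge0\quad\forall y\in K. \tag{12}$$

Let $v^{k_i}\rightharpoonup\bar u$. We may assume that $\langle F(v^{k_i}),\bar u-v^{k_i}\rangle\to c\ge0$. Then

$$\langle F(v^{k_i}),y-v^{k_i}\rangle\to\varphi(y):=\langle F(\bar u),y-\bar u\rangle+c\ge0.$$

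If $c=0$, then $\bar u$ is a solution. If $c>0$, we use a segment argument as in [2]. For $y_t=\bar u+t(y-\bar u)$ with $0<t<1$, we have $\varphi(y_t)\ge(1-t)c>0$. Pseudo-monotonicity gives $\langle F(y_t),y_t-v^{k_i}\rangle\ge0$ for large $i$, so $\langle F(y_t),y-\bar u\rangle\ge0$. Letting $t\to0$ shows again that $\bar u$ is a solution. Lemma 2.1 completes the proof. ■

To show that $\mu$ cannot exceed $1$, we prescribe a divergent trajectory and fit an operator to it. Rule (2) compares only consecutive points, which leaves room for the following interpolation.

**Lemma 3.1.** *Let $S$ be a unitary operator on $H$ and let $\rho>1$. Suppose that $v,g\in H$ satisfy*

$$\langle g,v\rangle>0,\qquad\sup_{j\ge1}\langle g,S^jv\rangle<0. \tag{13}$$

*Then there is a Lipschitz continuous, pseudo-monotone and sequentially weakly continuous $F:H\to H$ with $F(0)=0$ and $F(\rho^kS^kv)=\rho^kS^kg$ for all $k\ge0$.*

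**Proof.** Choose $c>0$ and a closed ball $B$ centred at $g$ such that

$$\langle h,v\rangle\ge2c,\qquad\langle h,S^jv\rangle\le-2c\qquad(h\in B,\ j\ge1).$$

For sufficiently small $\delta\in(0,\frac12]$, the map

$$h\mapsto g-\sum_{j\ge1}\delta^j\frac{\langle S^jh,v\rangle_+}{\langle h,v\rangle}S^jh$$

is a contraction of $B$ into itself. Indeed, the terms multiplying $\delta^j$ are bounded and Lipschitz on $B$, uniformly in $j$. Let $h$ be its fixed point. Put $h_j=S^jh$, $v^k=\rho^kS^kv$ and

$$\Phi_k(x)=\frac1{\langle h,v\rangle}\sum_{j\ge k}\delta^{j-k}\langle h_j,x\rangle_+h_j.$$

These operators are monotone, sequentially weakly continuous, and Lipschitz uniformly in $k$. The fixed point equation gives $\Phi_k(v^k)=\rho^kS^kg$.

Introduce the seminorms

$$N_k(y)=\max_{0\le j\le k}|\langle h_j,y\rangle|+\sum_{j>k}\delta^{j-k}|\langle h_j,y\rangle|\le2\|h\|\|y\|,$$

which are sequentially weakly continuous by dominated convergence. Let

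$$D_k=\{x:N_k(x-v^k)\le c\rho^k\},\qquad\chi_k(x)=\left(1-\frac{N_k(x-v^k)}{c\rho^k}\right)_+.$$

On $D_k$ we have $\langle h_k,x\rangle\ge c\rho^k$, and $\langle h_j,x\rangle<0$ for $0\le j<k$. Therefore the sets $D_k$ are disjoint, a bounded set meets only finitely many of them, and $\Phi_0=\delta^k\Phi_k$ on $D_k$. Define

$$F=\Big(1+\sum_{k\ge0}(\delta^{-k}-1)\chi_k\Big)\Phi_0=\Phi_0+\sum_{k\ge0}(1-\delta^k)\chi_k\Phi_k.$$

The first expression shows that $F$ is pseudo-monotone and has the required values. Weakly convergent sequences are bounded, so $F$ is also sequentially weakly continuous.

On $D_k$,

$$\|\Phi_k(x)\|\le\|\Phi_k(v^k)\|+\frac{\|h\|}{\langle h,v\rangle}N_k(x-v^k)\le C\rho^k,$$

with $C$ independent of $k$. The function $\chi_k$ has values in $[0,1]$, vanishes outside $D_k$, and has Lipschitz constant $O(\rho^{-k})$. Hence the maps $\chi_k\Phi_k$ are Lipschitz on $H$, uniformly in $k$. At most one of them is nonzero at each point, so the second expression shows that $F$ is Lipschitz. ■

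The trajectory resembles a row of dominoes. Each coordinate rises slowly to about $1$. A jump of size $\frac12$ in the operator then sends it to $0$, and its fall produces the same jump in the next coordinate.

**Theorem 3.2.** *Let $K$ be the nonnegative cone of $H=\ell^2$. For every $\mu>1$ and $\lambda_0>0$ there exist a Lipschitz continuous, pseudo-monotone and sequentially weakly continuous $F:H\to H$ with $0\in\mathrm{Sol}(K,F)$, and starting points in $K$, such that $\lambda_k=\lambda_0$ for all $k$ and $\|u^k\|,\|v^k\|\to\infty$ geometrically.*

**Proof.** By scaling $F$ we may take $\lambda_0=1$. For $0<\beta<1$, define three functions of $t\in\mathbb Z$:

| | $t\le-1$ | $t=0$ | $t=1$ | $t\ge2$ |
|---|---|---|---|---|
| $U(t)$ | $\beta^{-t}$ | $1$ | $1/2$ | $0$ |
| $V(t)$ | $(2-\beta)\beta^{-t}$ | $2-\beta$ | $0$ | $0$ |
| $G(t)$ | $-(1-\beta)\beta^{-t-1}$ | $1/2$ | $1/2$ | $\beta^{t-1}/2$ |

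The table gives

$$U(t+1)=(U(t)-G(t))_+,\qquad V(t+1)=(U(t+1)-G(t))_+, \tag{14}$$

$$U(t)-G(t)-U(t+1)=\beta\,(U(t)-G(t-1)-V(t)), \tag{15}$$

and both sides of (15) vanish for $t\le1$.

Index the coordinates of $H$ by $\mathbb Z\cup\{*\}$, and let $(Sx)_i=x_{i-1}$, $(Sx)_*=x_*$. For $1\le\rho<1/\beta$ and $\varepsilon\ge0$, define $u,v,g\in H$ by

$$(u_i,v_i,g_i)=\rho^i\,(U(-i),V(-i),G(-i)),\qquad(u_*,v_*,g_*)=\varepsilon\,(1,\ 2-\rho^{-1},\ 1-\rho).$$

Put $T=\rho S$, $u^k=T^ku$, $v^k=T^kv$ and $g^k=T^kg$. Then $u^k_i=\rho^iU(k-i)$, and similarly for $v^k$ and $g^k$. By (14) and a direct check of the coordinate $*$,

$$u^{k+1}=P_K(u^k-g^k),\qquad v^{k+1}=P_K(u^{k+1}-g^k).$$

By (15), $a_{k+1}=\beta b_k$. The vector $b_k$ is supported on the indices $i\le k-2$, where $u^{k+1}$ and $v^k$ vanish. Hence $\langle b_k,u^{k+1}-v^k\rangle=0$, and the half-space projection also returns $u^{k+1}$.

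We now choose the parameters. At $\rho=1$, $\varepsilon=0$, summing geometric series gives

$$\langle g,v\rangle=(2-\beta)\left(\frac12-\frac\beta{1+\beta}\right)>0,$$

$$\|Tg-g\|^2=\left(\frac32-\beta\right)^2+\frac{(1-\beta)^3}{1+\beta}+\frac{1-\beta}{4(1+\beta)}.$$

Also $\|Tv-v\|\ge V(0)-V(1)>1$. Since $\|Tg-g\|\to\frac12$ as $\beta\to1$, we can fix $\beta$ so that

$$\langle g,v\rangle>0,\qquad\|Tg-g\|<\tfrac\mu2\|Tv-v\|. \tag{16}$$

By continuity, (16) persists for some $\rho>1$ and $\varepsilon>0$.

For $j\ge1$, the nonnegative vector $S^jv$ is supported on $\{i\ge1\}\cup\{*\}$, where $g$ is negative. Thus $\langle g,S^jv\rangle\le g_*v_*<0$, and (13) holds. Lemma 3.1 supplies $F$ with $F(v^k)=g^k$.

As $T$ is a multiple of an isometry, (16) shows that rule (2) never changes the stepsize. So $\{u^k\}$ and $\{v^k\}$ are the iterates, and their norms are positive multiples of $\rho^k$. ■

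The next observation shows that no monotone operator could serve in Theorem 3.2 when $\mu$ is close to $1$. We do not try to optimize the constant.

**Proposition 3.2.** *There is an absolute constant $\mu_0>1$ such that the iterates converge weakly to a solution whenever $F$ is monotone, $\mathrm{Sol}(K,F)\ne\emptyset$ and $0<\mu<\mu_0$.*

**Proof.** Put $y_k=b_k/\lambda_k$ and $z_k=\|r_k\|^2+\|w_k\|^2$. Apply (5) along the cycle $v^k\to v^{k+2}\to v^{k+1}\to v^k$, and add the monotonicity inequality for $v^k,v^{k+2}$:

$$\langle y_{k+1}-y_k,d_{k+1}\rangle+\langle y_{k+2}-y_k,d_{k+2}\rangle+\langle F(v^{k+2})-F(v^k),d_{k+1}+d_{k+2}\rangle\ge0.$$

By (4),

$$\begin{aligned}2\lambda_k(y_{k+1}-y_k)&=d_k+(1-\tau_k)d_{k+1}+2(1+\tau_k)w_{k+1}-2w_k+2r_k,\\2\lambda_k(F(v^k)-F(v^{k-1}))&=-d_{k+1}-2w_{k+1}-2r_k.\end{aligned}$$

Multiply the inequality by $2\lambda_\infty$ and substitute. Since $\lambda_k/\lambda_\infty\to1$, Young's inequality gives, for all $k$ from some $k_0$ on,

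$$\|d_{k+2}\|^2\le\Theta_k-\Theta_{k+1}+\sum_{j=k}^{k+3}\left(\tfrac18\|d_j\|^2+C_0z_j\right).$$

Here $\Theta_k=\langle d_k,d_{k+1}+d_{k+2}\rangle+\langle d_{k+1},d_{k+2}\rangle$ and $C_0$ is absolute. Sum over $k_0\le k\le n-3$ and bound the boundary terms by (6). With an absolute constant $C_1$,

$$\sum_{k=k_0}^n\|d_k\|^2\le C_1\Big(M_n+\sum_{k=k_0}^nz_k\Big).$$

Let $\mu_0^2=1+1/C_1$. We may take $k_0$ so large that $\tau_k^2\mu^2-1\le1/C_1$ for $k\ge k_0$. Summing (7) gives

$$E_{n+1}+\tfrac32\sum_{k=k_0}^nz_k\le E_{k_0}+\tfrac12M_n.$$

Thus $\{M_n\}$ is bounded and $\sum(z_k+\|d_k\|^2)<\infty$. As before, $\|v^k-u^*\|$ converges for every solution $u^*$, and (12) holds. By monotonicity every weak cluster point is a Minty point, so Lemma 2.1 applies. ■

We return to fixed stepsizes. Both remaining lower bounds come from one family of examples, in which the iterates travel around the facets of a cone.

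**Proposition 3.3.** *There are absolute constants $C_*\ge1$ and $\theta_*>0$, with $C_*\theta_*^2\le\frac1{10}$, having the following property. Let $\mu\in[\frac12,\frac65]$, $|\xi|\le1$ and $\theta=2\pi/N\le\theta_*$ with $N\in\mathbb N$. Put $\sigma=1+\xi\theta^2$. Then there are a polyhedral cone $K\subset\mathbb R^3$ and a matrix $A$ with $\|A\|\le\mu/2$ and*

$$\langle Ay,y\rangle\ge\theta^2\left(\xi+\frac{\mu-1}{10}-C_*\theta^2\right)\|y\|^2\quad\forall y\in K. \tag{17}$$

*For $F=A$, $\lambda=1$ and suitable starting points, we have $R\le3$ (computed with $u^*=0$), $\|v^k\|=\sigma^{-k}\|v^0\|>0$ and $\mathrm{Res}_k\ge\sigma^{-k}\theta/3$.*

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $Q=\sigma\,\mathrm{diag}(e^{-i\theta},1)$ and $T=Q^{-1}$. For $\nu\in[\frac15,\frac35]$ put

$$b=\nu(1,-\tfrac12),\qquad p=(1+i\nu\theta/3,\ 2),$$

$$v=p-(I-Q)^2p-(I-\kappa Q)b,\qquad g=Qp-p-\kappa b.$$

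Note that $\langle b,p\rangle=0$. We define $\kappa$ by $\langle b,v\rangle=0$, that is,

$$\kappa\langle b,Qb\rangle=\|b\|^2+\langle b,(I-Q)^2p\rangle.$$

Then $\kappa=1+O(\theta^2)$; all error terms are uniform in $\nu$ and $\xi$. Up to $O(\theta^2)$,

$$v=(1-\tfrac23i\nu\theta,\ 2),\quad g=(-\nu-i\theta,\ \tfrac\nu2),\quad p-v=(i\nu\theta,0),\quad v-Qp=(i(1-\nu)\theta,0). \tag{18}$$

*The trajectory.* Let $K$ be the convex cone generated by all $T^kp$ and $T^kv$, $k\in\mathbb Z$. These lie on finitely many rays. Both $p$ and $v$ satisfy $\mathrm{Re}\,y_1=y_2/2$ and, for small $\theta$, $|\arg y_1|\le\theta/2$. Hence $\mathrm{Re}(e^{ik\theta}y_1)\le y_2/2$ for every $k$. It follows that $\langle T^kb,y\rangle\le0$ on $K$, with equality at $T^kp$ and $T^kv$.

Set $u^k=T^{k-1}p$, $v^k=T^kv$ and $g^k=T^kg$. The definitions give

$$u^k-g^k-u^{k+1}=\kappa T^kb,\qquad u^{k+1}-g^k-v^{k+1}=T^{k+1}b.$$

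The matrix $A=\mathrm{diag}(g_1/v_1,\ g_2/v_2)$ commutes with $T$, so $Av^k=g^k$. Thus these are the iterates of both algorithms. By (18), $R^2=5+O(\theta)$, and nonexpansiveness gives

$$\mathrm{Res}_k\ge\|d_{k+1}\|-\|q_k\|=\sigma^{-k}\big((1-\nu)\theta+O(\theta^2)\big)\ge\sigma^{-k}\theta/3.$$

*The operator.* By (18), $\|A\|=\nu+O(\theta^2)$ and $\mathrm{Re}(g_1/v_1)<0<g_2/v_2$. So $\langle Ay,y\rangle/\|y\|^2$ is a decreasing function of $|y_1|/y_2$. Since $|\arg p_1|<|\arg v_1|$, the latter ratio is maximal on $K$ at $v$. Consequently

$$\langle Ay,y\rangle\ge\frac{\langle g,v\rangle}{\|v\|^2}\|y\|^2\quad\forall y\in K.$$

As $\langle b,v\rangle=0$, we have

$$2\langle g,v\rangle=(\sigma^2-1)\|p\|^2+\|p-v\|^2-\|v-Qp\|^2.$$

Our formulas are smooth in $\theta$ near $0$, and $\theta\mapsto-\theta$ acts on them by complex conjugation. Hence $\langle g,v\rangle$ and $\|v\|^2$ are even in $\theta$, and (18) gives

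$$\frac{\langle g,v\rangle}{\|v\|^2}=\left(\xi+\frac{2\nu-1}{10}\right)\theta^2+O(\theta^4).$$

Taking $\nu=\mu/2-C'\theta^2$ with a large absolute constant $C'$, and then $\theta_*$ small, completes the proof. ■

**Theorem 3.3.** *Let $\lambda,L>0$ and $\mu=2\lambda L$. Consider the fixed stepsize $\lambda$ and problems on polyhedral cones in $\mathbb R^3$ for which $F$ is linear, $\|F\|\le L$, and $0$ is a Minty point and the only solution.*

*(a) If $\frac12\le\mu\le1$, then for each $n$ there are such a problem and starting points with $R>0$ and*

$$\min_{1\le k\le n}\mathrm{Res}_k^2\ge cR^2\min\left\{\frac1{(1-\mu)n},\frac1{\sqrt n}\right\},$$

*where $c>0$ is absolute.*

*(b) If $\mu>1$, there are such a problem and starting points with $\|v^k\|\to\infty$ and $\mathrm{Res}_k\to\infty$.*

**Proof.** We take $F=A/\lambda$ from Proposition 3.3. When the coefficient in (17) is positive, $0$ is a Minty point and the only solution. Observe that for each $s\in(0,\theta_*^2]$ there is an admissible $\theta$ with $s/4\le\theta^2\le s$.

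(a) Let $\omega=\min\{\frac1{(1-\mu)n},\frac1{\sqrt n}\}$, $s=\theta_*^2\omega$ and $\xi=\frac{1-\mu}{10}+2C_*\theta^2$. The coefficient in (17) is positive, and

$$n\xi\theta^2\le\theta_*^2/10+2C_*\theta_*^4\le1.$$

Thus $\sigma^{-k}\ge e^{-1}$ for $k\le n$, and $\mathrm{Res}_k^2\ge\theta_*^2\omega/(36e^2)$.

(b) It suffices to treat $\mu\le\frac65$, since $L$ is only an upper bound for $\|F\|$. Take $s=\min\{\theta_*^2,\frac{\mu-1}{30C_*}\}$ and $\xi=-\frac{\mu-1}{30}$. Then $\sigma<1$, and (17) gives

$$\langle Ay,y\rangle\ge\tfrac1{30}(\mu-1)\theta^2\|y\|^2\ge c_*(\mu-1)^2\|y\|^2\quad\forall y\in K, \tag{19}$$

with an absolute constant $c_*>0$. ■

**Remark 3.2.** These matrices are not pseudo-monotone on $K$. At an interior point $y$ there is a small nonzero $h\in\mathbb C\times\{0\}$ with $\langle Ay,h\rangle=0$, and then $\langle A(y+h),h\rangle<0$.

## 4 Linear Convergence Analysis

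In this section the stepsize $\lambda$ is fixed, $\mu=2\lambda L$, and for some $u^*\in K$ and $0<\gamma\le L$,

$$\langle F(v),v-u^*\rangle\ge\gamma\|v-u^*\|^2\quad\forall v\in K. \tag{20}$$

This is the condition of [6, Remark 4.3], imposed on all of $K$. It holds at the solution of a $\gamma$-strongly pseudo-monotone problem.

The guaranteed decrease in [6, Theorem 4.1] is quadratic in $\gamma$ and disappears as $\mu\to1$. A decrease linear in $\gamma$ is known for strongly monotone operators with $\lambda=\frac1{4L}$ [5]. Inequality (8) carries such a rate across $\mu=1$.

**Theorem 4.1.** *Assume (20) and $2\lambda L\le1+\frac1{11}\sqrt{\gamma/L}$. Then, for some constant $C$ depending on the problem, the stepsize and the starting points,*

$$\|u^k-u^*\|^2\le C(1-\lambda\gamma/6)^k.$$

**Proof.** Take $u^*=0$, $s=\lambda\gamma<1$ and $\eta=2(\mu^2-1)_+$. Then $m_k\ge s\|v^k\|^2$. If $\mu>1$, then $\eta\le\frac{46}{121}\sqrt{\gamma/L}$ and $s\ge\frac\gamma{2L}$. So in all cases $\eta\le\frac12$ and $\eta^2\le s/3$.

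By Young's inequality,

$$\begin{aligned}\eta\langle w_k,v^k-2v^{k-1}\rangle-\eta\langle r_k,v^k\rangle&\le\|w_k\|^2+2\|r_k\|^2+\tfrac32\eta^2(\|v^k\|^2+\|v^{k-1}\|^2)\\&\le\|w_k\|^2+2\|r_k\|^2+\tfrac12(m_k+m_{k-1}).\end{aligned}$$

Put $Z_k=E_k+\eta\Psi_k+m_{k-1}$. Adding $\eta$ times (8) to (7) gives

$$Z_{k+1}\le Z_k-\|w_k\|^2-\tfrac12(m_k+m_{k-1}).$$

Moreover, $\frac12E_k\le Z_k\le\frac32(E_k+m_{k-1})$ and

$$E_k=2\|\tfrac12v^k+w_k\|^2+\tfrac12\|v^{k-1}\|^2\le\|v^k\|^2+\tfrac12\|v^{k-1}\|^2+4\|w_k\|^2.$$

Hence $sZ_k\le6\big(\|w_k\|^2+\frac12(m_k+m_{k-1})\big)$, and therefore $Z_{k+1}\le(1-s/6)Z_k$. ■

The square root in this theorem is optimal.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Whenever*

$$1+C\sqrt{\gamma/L}\le2\lambda L\le\tfrac65,$$

*there are a polyhedral cone $K\subset\mathbb R^3$, a linear $F$ with $\|F\|\le L$ satisfying (20) at $u^*=0$, and starting points for which $\|v^k\|\to\infty$.*

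**Proof.** Let $C=c_*^{-1/2}$ and use the problem of Theorem 3.3(b). By (19), $F=A/\lambda$ satisfies (20) with modulus

$$\frac{c_*(\mu-1)^2}{\lambda}\ge\frac{\gamma}{\lambda L}\ge\gamma.\qquad\blacksquare$$

## 5 Conclusion

For the pseudo-monotone problems of [6], the range of the adaptive rule can be enlarged by exactly one point, from $0<\mu<1$ to $0<\mu\le1$. This holds for both the original and the modified algorithm. With a fixed stepsize, $\frac1{2L}$ is the exact limit under the Minty condition, and the worst-case residual rate at that limit is $n^{-1/4}$. A strong Minty condition moves the limit by a relative amount of order $\sqrt{\gamma/L}$.

The operator in Theorem 3.2 acts in infinite dimensions, and its global Lipschitz constant is not tied to the quotients in (2). The example therefore does not determine the adaptive threshold in finite dimensions, or the fixed-stepsize threshold for pseudo-monotone operators. The best value of $\mu_0$ in Proposition 3.2 also remains to be found.

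## References

1. Arefizadeh S., Nedić A.: On non-monotone variational inequalities. arXiv:2510.02724 (2025)

2. Aussel D., Hadjisavvas N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)

3. Bauschke H.H., Combettes P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer (2017)

4. Cai Y., Oikonomou A., Zheng W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)

5. Gidel G., Berard H., Vignoud G., Vincent P., Lacoste-Julien S.: A variational inequality perspective on generative adversarial networks. ICLR (2019)

6. Hai L.T.T., Trinh T.Q., Vuong P.T.: A refined convergence analysis of Popov's algorithm for pseudo-monotone variational inequalities. Manuscript of August 23, 2023

7. Hieu D.V., Cho Y.J., Xiao Y.B., Kumam P.: Modified extragradient method for pseudomonotone variational inequalities in infinite dimensional Hilbert spaces. Vietnam J. Math. **49**, 1165–1183 (2021)

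8. Hsieh Y.G., Iutzeler F., Malick J., Mertikopoulos P.: On the convergence of single-call stochastic extra-gradient methods. NeurIPS **32** (2019)

9. Kinderlehrer D., Stampacchia G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

10. Malitsky Yu.V., Semenov V.V.: An extragradient algorithm for monotone variational inequalities. Cybern. Syst. Anal. **50**, 271–277 (2014)

11. Malitsky Y., Tam M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)

12. Nguyen N.H., Trinh T.Q., Vuong P.T.: The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint (2026); cited from memory, details not verified

13. Popov L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)

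14. Shehu Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)

15. Shehu Y.: A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355 (2026)

16. Tran-Dinh Q., Nguyen-Trung N.: Revisiting extragradient-type methods, Part 1: Generalizations and sublinear convergence rates. arXiv:2409.16859 (2024)

17. Yang J., Liu H.: A modified projected gradient method for monotone variational inequalities. J. Optim. Theory Appl. **179**, 197–211 (2018)
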